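# A complexity dichotomy for discrete quadratic Nash equilibrium problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of discrete Nash equilibrium problems with quadratic objective functions and bounded polyhedral strategy sets, for every fixed number $N\ge2$ of players and every fixed distribution of the $n$ integer variables among them. For player convex games, the existence of a pure equilibrium is decidable in polynomial time if $n\le N+1$, and NP-complete otherwise. Without convexity, it is decidable in polynomial time if $n=N$, and NP-complete otherwise. In particular, two strictly convex players with two box-constrained variables each already yield an NP-complete problem. In the tractable cases all equilibria can be listed with polynomial delay, even under linear coupling constraints. The algorithm combines recent results on integer quadratic programming with a necessary and sufficient pruning criterion for a convex player with two variables.

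**Keywords** Nash equilibrium problem · Discrete game · Branch and prune · Fixed dimension · NP-completeness

## 1 Introduction

In a discrete Nash equilibrium problem (NEP), each player solves an integer optimization problem whose objective function depends on the decisions of the others. Sagratella [14] computes all pure equilibria of such games by branching and pruning over boxes, and Schwarze and Stein [16] extend this method to convexly described strategy sets. Their criterion detects regions in which a unit step in one variable is profitable, so that at an equilibrium some constraint must block this step. The remaining points are enumerated. In their experiments with quadratic games on polyhedra, the completed runs enumerate on average about 7% of the feasible points, and no run with eight or more variables is completed within an hour. They leave open the extension to generalized Nash equilibrium problems (GNEPs).

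This raises the question whether a better criterion could avoid the enumeration when the number of variables is fixed. For a single decision maker it can be avoided. Integer programs in fixed dimension are polynomially solvable for linear objective functions by Lenstra's theorem [10], and for arbitrary quadratic ones by recent results of Ari and Hildebrand [1] and Wei [17]. For games, Köppe, Ryan and Queyranne [9] obtain polynomial algorithms in fixed dimension if the payoffs are differences of piecewise linear convex functions with a fixed number of convex pieces. Their model has no products of variables.

The cutting plane methods in [5, 7] come without polynomial bounds, and the $\Sigma_2^p$-hardness proof in [3] needs a growing number of variables. Nguyen and Pak [12] prove NP-hardness of a quadratic max-min problem in six integer variables, but there the decisions are sequential. To our knowledge, the complexity of quadratic NEPs in fixed dimension has remained open.

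We settle it in all dimensions. For $N\ge 2$ players with $n$ bounded integer variables in total, linear constraints and binary encoded data, deciding whether a pure equilibrium exists has the following complexity. The table is the same for NEPs and GNEPs.

| | player convex quadratic | arbitrary quadratic |
|---|---|---|
| $n=N$ | polynomial | polynomial |
| $n=N+1$ | polynomial | NP-complete |
| $n\ge N+2$ | NP-complete | NP-complete |

Thus, unless P = NP, the fixed-dimension theorems of [1, 9, 10, 17] have no counterpart for quadratic games. This holds already in the smallest format tested in [16], two convex players with two variables each.

Section 2 states the classification precisely. Section 3 proves the pruning criterion, and Sect. 4 derives the polynomial algorithms. Section 5 contains the matching hardness results, and Sect. 6 concludes.

## 2 Problem description and preliminary results

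Player $\nu\in\{1,\dots,N\}$ controls $x^\nu\in\mathbb Z^{n_\nu}$ with $n_\nu\ge1$, and $n=\sum_\nu n_\nu$. Given the vector $x^{-\nu}$ of all other decisions, she minimizes

$$\theta_\nu(x)=\tfrac12(x^\nu)^\top Q^\nu x^\nu+(C^\nu x^{-\nu}+d^\nu)^\top x^\nu$$

over

$$X_\nu(x^{-\nu})=\{x^\nu\in\mathbb Z^{n_\nu}\mid B^\nu x^\nu+A^\nu x^{-\nu}\le b^\nu,\ \underline x^\nu\le x^\nu\le\overline x^\nu\}.$$

The matrices $Q^\nu$ are symmetric. All data are rational and binary encoded, and may be assumed integer after scaling and rounding the bounds. Terms depending only on $x^{-\nu}$ do not affect best responses, so any quadratic polynomial in $x$ may serve as $\theta_\nu$.

This problem is a GNEP, and it is a NEP if all $A^\nu$ vanish. It is *player convex* if all $Q^\nu$ are positive semidefinite. Let $\Omega$ be the set of $x$ with $x^\nu\in X_\nu(x^{-\nu})$ for all $\nu$. The set $E$ of *equilibria* consists of those $x\in\Omega$ for which every $x^\nu$ is optimal given $x^{-\nu}$.

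**Theorem 2.1** *Fix $N\ge2$ and $n_1,\dots,n_N$, and consider the problem of deciding whether a GNEP of the above form satisfies $E\ne\emptyset$.*

*(i) If $n=N$, the problem is solvable in polynomial time.*

*(ii) If $n=N+1$, it is solvable in polynomial time provided that the player with two variables has a positive semidefinite matrix $Q^\nu$. Without this assumption it is NP-complete, even for NEPs in which all $Q^\nu$ have positive diagonal entries.*

*(iii) If $n\ge N+2$, it is NP-complete, even for NEPs in which all $Q^\nu$ are positive definite. If two players have at least two variables each, the strategy sets may in addition be restricted to boxes.*

*In the polynomial cases, $E$ can be listed with polynomial delay, and a linear function can be minimized over $E$ in polynomial time.*

The proof is completed in Sect. 5.3. It uses two known results.

**Proposition 2.2** ([1, Theorem 1.1], independently [17]) *For a fixed number of variables, one can in polynomial time minimize an arbitrary rational quadratic polynomial over the integer points of a rational polytope, or detect that there are none.*

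**Proposition 2.3** ([11], see [6, Problem AN1]) *Given binary encoded positive integers $\alpha,\beta,\gamma$, it is NP-complete to decide whether some integer $r$ satisfies*

$$r^2\equiv\alpha\pmod\beta,\qquad 1\le r\le\gamma.\tag{1}$$

For a fixed step $z$, the condition $\theta_\nu(x^\nu+z,x^{-\nu})\ge\theta_\nu(x)$ is linear in $x$, as exploited in [8]. However, the decisive step may depend on $x$.

**Example 2.4** A player minimizes $(y_1+M(y_2-1)-v)^2+wy_2$ over the integer points of $[0,M]\times[0,1]$. Her rivals control the integers $v\in[0,M]$ and $w\in[0,M^2]$. Her best point with $y_2=1$ is $(v,1)$, with value $w$, and no unit step improves it. Her best point with $y_2=0$ is $(M,0)$, with value $v^2$. Hence $(v,1)$ is optimal exactly for $w\le v^2$, and $(M,0)$ exactly for $w\ge v^2$.

A convex player with two variables can therefore enforce a quadratic inequality. Two opposite inequalities of this kind encode (1). The main work is to show that one such player never needs more than one quadratic inequality at a time.

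## 3 Theoretical foundation

In this section $Q$ is a rational positive definite $(2\times2)$-matrix. Lengths, orthogonality and circles refer to $\langle y,z\rangle=y^\top Qz$. We put $D=\sqrt{\det Q}$ and $\|a\|_*=(aQ^{-1}a^\top)^{1/2}$ for row vectors $a$.

Let $a_1,\dots,a_m$ be nonzero integer row vectors which include $\pm(1,0)$ and $\pm(0,1)$, and let $R$ be a positive integer. A *step set* is a set

$$K(s)=\{z\in\mathbb Z^2\mid a_iz\le s_i,\ i=1,\dots,m\},\qquad s\in\{0,\dots,R\}^m.$$

It describes the feasible deviations from a strategy with slack vector $s$. Every step set contains $0$, lies in $[-R,R]^2$, and contains all integer points of its convex hull.

Given $p\in\mathbb R^2$, define

$$\Delta(z)=\|z\|^2-2\langle p,z\rangle,\qquad \rho(z)=\langle p,z\rangle/\|z\|^2\quad(z\neq0).$$

We call $z$ *improving* if $\Delta(z)<0$, that is, if $z\ne0$ and $\rho(z)>1/2$. Note that

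$$\Delta(y+z)=\Delta(y)+\Delta(z)+2\langle y,z\rangle.\tag{2}$$

An integer vector is *primitive* if its entries are coprime. For primitive $z$, let $u(z)$ be the lexicographically smallest integer vector $u$ with

$$|\det(z,u)|=1,\qquad 0\le\langle u,z\rangle\le\|z\|^2/2.$$

It is found by completing $z$ to a lattice basis, adding a multiple of $z$ and possibly changing the sign. We can write

$$u(z)=\lambda z+h,\qquad 0\le\lambda\le\tfrac12,\qquad \langle h,z\rangle=0,\qquad\|h\|=D/\|z\|.\tag{3}$$

The splitting $z=u(z)+(z-u(z))$ is the classical one from continued fractions. Related structures appear in planar test sets [15], lattice triangulations [2] and Delaunay triangulations of digital segments [13].

The following set $U$ replaces the unit steps of [16]. Appendix A constructs it by basis reduction.

**Lemma 3.1** *Let $\Lambda$ be the maximum of $\|z\|^2$ on $[-R,R]^2$. In polynomial time one can compute a set $U=-U$ of primitive vectors which contains every primitive $z$ with $\|z\|^2\le\Lambda$ that satisfies*

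*(a) $\langle u(z),z-u(z)\rangle\le0$, or*

*(b) $|a_iz|\,\|z\|\le2D\|a_i\|_*$ for some $i$.*

By Lemma 3.1 and (3), every primitive $z\in[-R,R]^2\setminus U$ satisfies, with $u=u(z)$,

$$\langle u,z-u\rangle>0\qquad\text{and}\qquad|a_iu|\le\tfrac12|a_iz|+\frac{D\|a_i\|_*}{\|z\|}<|a_iz|\quad\text{for all }i.\tag{4}$$

In particular, $u$ and $z-u$ are shorter than $z$, and $\langle u,z\rangle>0$.

**Definition 3.2** Let $K$ be a step set. A primitive vector $z\in K\setminus U$ is *$K$-critical* if $u(z)$ and $z-u(z)$ do not both lie in $K$. Its *line* is $\ell(z)=z+\mathbb Zu(z)$. We denote by $T(K)$ the set of $K$-critical $z$ for which at least one of $z\pm u(z)$ lies in $U$ or outside $K$.

**Theorem 3.3** *Let $K\subseteq\bar K$ be step sets with $K\cap U=\bar K\cap U$, and let $p\in\mathbb R^2$. If $T(\bar K)=\emptyset$, put $L=\emptyset$. Otherwise put $L=\ell(z^\circ)$ for any maximizer $z^\circ$ of $\rho$ over $T(\bar K)$. Then $K$ contains an improving vector if and only if $K\cap(U\cup L)$ does.*

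Besides the steps in $U$, a single line search thus decides optimality. The line is selected by comparisons which are linear in $p$, and it is the same for all $K$ belonging to one $\bar K$.

The proof uses the Voronoi cell

$$V(K)=\{q\in\mathbb R^2\mid2\langle q,z\rangle\le\|z\|^2\ \text{ for all }z\in K\setminus\{0\}\}.$$

This polyhedron has $0$ in its interior, and distinct vectors $z$ define distinct half-planes. We call $z\in K\setminus\{0\}$ a *neighbor* if its inequality defines an edge of $V(K)$. Two neighbors are *adjacent* if their edges share a vertex.

**Lemma 3.4** *(i) Every neighbor outside $U$ is $K$-critical.*

*(ii) If $y,y',z$ are distinct neighbors with $z\in\operatorname{cone}(y,y')$ and $\tau:=\min\{\rho(y),\rho(y')\}>0$, then $\rho(z)>\tau$.*

*Proof* Let $z$ be a neighbor and $q$ a relative interior point of its edge. All other inequalities are strict at $q$. Hence any representation $z=\mu y+\mu'y'$ with $y,y'\in K\setminus\{0,z\}$ and $\mu,\mu'\ge0$ yields

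$$\|z\|^2=2\langle q,z\rangle<\mu\|y\|^2+\mu'\|y'\|^2.\tag{5}$$

This excludes $z=ky$ with an integer vector $y$ and $k\ge2$, so $z$ is primitive. If $z\notin U$ and both $u(z)$ and $z-u(z)$ were in $K$, then (5) would contradict (4). This proves (i). In (ii), inequality (5) gives $\langle p,z\rangle\ge\tau(\mu\|y\|^2+\mu'\|y'\|^2)>\tau\|z\|^2$. □

**Lemma 3.5** *Let $z$ be $K$-critical and $u=u(z)$.*

*(i) The vector $u$ lies in $U$.*

*(ii) The vector $z$ is a neighbor, and every neighbor adjacent to it is one of $\pm u$, $z\pm u$.*

*(iii) If $z+u$ and $z-u$ lie in $K$, both are neighbors adjacent to $z$.*

*Proof* Let $K=K(s)$. One of the vectors $y\in\{u,z-u\}$ satisfies $a_iy>s_i\ge\max\{0,a_iz\}$ for some $i$. Thus $a_iu$ and $a_i(z-u)$ are nonzero with opposite signs. With (4) we obtain

$$(a_iu)(a_iz)<(a_iu)^2<|a_iu|\,|a_iz|,$$

so $a_iu$ and $a_iz$ also have opposite signs. Now (3) gives

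$$|a_iu|\le|a_iu-\lambda a_iz|\le D\|a_i\|_*/\|z\|\le D\|a_i\|_*/\|u\|,$$

and (i) follows from Lemma 3.1(b).

For (ii) and (iii) we use the following claim.

(∗) *Let $e,e'$ be a basis of $\mathbb Z^2$ with $\langle e,e'\rangle<0$. If $y,y+e,y+e'\in K$ and $y+e+e'\notin K$, then all other points of $K$ lie strictly outside the circle through $y,y+e,y+e'$.*

Indeed, the squared distance of $y+je+ke'$ from the center, minus the squared radius, equals

$$j(j-1)\|e\|^2+k(k-1)\|e'\|^2+2jk\langle e,e'\rangle.$$

For integers with $jk\le0$ this is positive except at the three given points. For $j,k\le-1$ it equals $\|je+ke'\|^2-j\|e\|^2-k\|e'\|^2>0$. For $j,k\ge1$ the point is not in $K$, because $(1,1)\in\operatorname{conv}\{(1,0),(0,1),(j,k)\}$. This proves (∗).

Fix $\sigma\in\{1,-1\}$, and suppose that $K$ has a point $y$ strictly on the same side of $\mathbb Rz$ as $\sigma u$. Choose one with minimal $|\det(z,y)|$. The triangle with vertices $0,z,y$ then has no further integer points, so $y=\sigma u+jz$ for an integer $j$. By (4), no $a_iz$ vanishes, and there are two cases.

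- If $j\ge1$, then $z+\sigma u\in K$. For $a_iz>0$ we have $a_i(z+\sigma u)\le a_iy\le s_i$, and for $a_iz<0$ we have $a_i(z+\sigma u)<0\le s_i$.
- If $j\le0$, then $\sigma u\in K$. For $a_iz<0$ we have $\sigma a_iu\le a_iy\le s_i$, and for $a_iz>0$ we have $\sigma a_iu<a_iz\le s_i$.

Since $u$ and $z-u$ are not both in $K$, one row of the following table applies. In that row, (∗) holds for the triangle with vertices $0,z,z_\sigma$.

| $\sigma$ | case | $(y,e,e')$ in (∗) | $z_\sigma$ |
|---|---|---|---|
| $1$ | $u\in K$, $z-u\notin K$ | $(u,\,-u,\,z-u)$ | $u$ |
| $1$ | $u\notin K$, $z+u\in K$ | $(z,\,-z,\,u)$ | $z+u$ |
| $-1$ | $z-u\in K$, $u\notin K$ | $(z-u,\,u-z,\,u)$ | $z-u$ |
| $-1$ | $z-u\notin K$, $-u\in K$ | $(0,\,-u,\,z)$ | $-u$ |

The center of the circle lies in $V(K)$, and exactly the inequalities of $z$ and $z_\sigma$ are active there. Hence $z$ and $z_\sigma$ are adjacent neighbors. At most one neighbor on each side of $\mathbb Rz$ is adjacent to $z$, so we have found all of them. If $K\subseteq\mathbb Rz$, the primitive vector $z$ is a neighbor without adjacent neighbors. This proves (ii). In the situation of (iii) we have $u\notin K$, so the second and third rows apply. □

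*Proof of Theorem 3.3* Suppose that $K=K(s)$ contains an improving vector, but $K\cap U=\bar K\cap U$ does not. Let $z$ be a shortest improving vector in $K$. We show $z\in L$.

*Step 1: $z$ is $K$-critical.* Since $\Delta$ is convex with $\Delta(0)=0$, the vector $z$ is primitive. Put $u=u(z)$. By (2) and (4), one of the shorter vectors $u$ and $z-u$ is improving, and hence is not in $K$.

*Step 2: Some improving $\bar K$-critical vector $\bar z$ satisfies $\ell(\bar z)=\ell(z)$.* Lemma 3.5(i) gives $u\in U$. If $u\notin K$, then $u\notin\bar K$, and we take $\bar z=z$.

Let $u\in K$. Then $\Delta(u)\ge0$ and $z-u\notin K$. Choose $i$ with $a_i(z-u)>s_i\ge a_iz$. Then $a_iu<0$, and $a_i(z-ju)>s_i\ge0$ for all $j\ge1$.

Suppose that $y=z-ju$ is improving, lies in $\bar K\setminus U$ and satisfies $u(y)=u$. This is true for $j=0$. If $y'=y-u\notin\bar K$, take $\bar z=y$. Otherwise $y'\in\bar K\setminus K$, so $y'\notin U$. By (2) and (4),

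$$\Delta(y')<\Delta(y)-\Delta(u)<0.$$

Since $y',u$ is a lattice basis, $u(y')=\pm(u+ky')$ for an integer $k$. If $k\le-1$, then $a_iu<0<a_iy'$ gives $|a_iu(y')|>|a_iy'|$. If $k\ge1$, then $\langle u,y'\rangle>0$ gives $\|u(y')\|>\|y'\|$. Both contradict (4) for $y'$. Hence $k=0$, and $\langle u,y'\rangle>0$ forces $u(y')=u$. We may therefore increase $j$ by one. As $\bar K$ is finite, the process ends.

*Step 3: $L=\ell(\bar z)$.* Neighbors now refer to $V(\bar K)$. By Lemmas 3.4(i) and 3.5(ii), the neighbors outside $U$ are exactly the $\bar K$-critical vectors. Let $\mathcal B$ be the connected component of $\bar z$ among them with respect to adjacency.

For adjacent $y,y'\in\mathcal B$, Lemma 3.5 and $U=-U$ give $y'-y=\pm u(y)=\pm u(y')$. Hence $\mathcal B$ consists of consecutive points of $\ell(\bar z)$, and all its members have this line. By Lemma 3.5(iii), a member outside $T(\bar K)$ has two adjacent neighbors, both in $\mathcal B$. Thus the first and the last point of $\mathcal B$ lie in $T(\bar K)$. In particular, $z^\circ$ exists. Since $\bar z$ lies on the segment between these two points and $\langle p,\bar z\rangle>0$, we get $\rho(z^\circ)>0$.

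Assume $z^\circ\notin\mathcal B$. The distinct primitive vectors $\bar z$ and $z^\circ$ both have positive inner product with $p$, so they are linearly independent. The edges of a polygon are ordered by their normals. Therefore the neighbors in $\operatorname{cone}(\bar z,z^\circ)$ form a path of adjacent neighbors from $\bar z$ to $z^\circ$.

Let $v$ be the first vector on this path outside $\mathcal B$, and let $z'$ be its predecessor. Then $v\in U$ and $z'\in T(\bar K)$. As $v$ is not improving, Lemma 3.4(ii) yields

$$\min\{\rho(\bar z),\rho(z^\circ)\}<\rho(v)\le\tfrac12<\rho(\bar z).$$

Hence $\rho(z^\circ)<\rho(\bar z)$. Now $\rho(z')>\rho(z^\circ)$ follows directly if $z'=\bar z$, and from Lemma 3.4(ii) otherwise. This contradicts the choice of $z^\circ$. So $z^\circ\in\mathcal B$, and $L=\ell(\bar z)=\ell(z)$ contains $z$. □

**Remark 3.6** The set $T(\bar K)$ is computable in polynomial time. By Lemma 3.5(i), each of its elements lies in $U+U$, or is the first or last point of $\bar K$ on a line $\{y\mid\det(y,u)=1\}$ with $u\in U$. These candidates can be listed and checked against Definition 3.2.

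## 4 Algorithmic application

We now fix the dimensions and describe optimality of each player's strategy at a point $x\in\Omega$. All auxiliary variables below are integer and bounded. Strict linear inequalities can thus be made weak after scaling.

### 4.1 Players with one variable

Let $n_\nu=1$. Then $X_\nu(x^{-\nu})$ is an integer interval $[y^-,y^+]$ containing $x^\nu$. We use $y^\pm$ as auxiliary variables. They are characterized by being feasible while $y^--1$ and $y^++1$ each violate some constraint. This is the activity notion of [16, Definition 4.2], and we branch over the two violated constraints.

We have $\theta_\nu(y,x^{-\nu})-\theta_\nu(x)=(y-x^\nu)h(y)$, where

$$h(y)=\tfrac12Q^\nu(y+x^\nu)+C^\nu x^{-\nu}+d^\nu$$

is affine in $(x,y)$. Whatever the sign of $Q^\nu$, the strategy $x^\nu$ is therefore optimal if and only if both of the following hold:

- $y^+=x^\nu$, or $h(x^\nu+1)\ge0$ and $h(y^+)\ge0$;
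- $y^-=x^\nu$, or $h(x^\nu-1)\le0$ and $h(y^-)\le0$.

This is a disjunction of polynomially many linear systems.

### 4.2 A convex player with two variables

Let $n_1=2$, let $Q^1$ be positive semidefinite, and let the data be integer. Let $a_1,\dots,a_m$ be the nonzero coefficient rows of $x^1$ in her constraints, including the bounds. The corresponding slacks $s_i(x)$ are affine in $x$. The variable bounds provide an integer $R\ge1$ with $s_i(x)\le R$ on $\Omega$. Her feasible steps at $x$ form the set $K(s(x))$.

Put $g(x)=Q^1x^1+C^1x^{-1}+d^1$. A step $z$ is profitable if and only if the integer $z^\top Q^1z+2g(x)^\top z$ is negative. Define

$$Q=Q^1+I/(4R^2),\qquad p=-Q^{-1}g(x).$$

On $[-R,R]^2$, the value $\Delta(z)$ exceeds this integer by a number in $[0,1/2]$. So the profitable steps are exactly the improving ones in $K(s(x))$. Moreover, $p$ is affine in $x$. We compute $U$ and branch three times.

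*First branching.* We branch over the sign vectors of the affine functions $s_i(x)-a_iu$ with $i\le m$ and $u\in U$. In fixed dimension there are polynomially many, and they can be listed by adding one function at a time and solving linear programs. For a given sign vector put

$$\bar s_i=\min\big(\{R\}\cup\{a_iu-1\mid u\in U,\ a_iu>s_i(x)\}\big).$$

If some $\bar s_i$ is negative, the branch misses $\Omega$ and is discarded. Otherwise $\bar K=K(\bar s)$ and $K=K(s(x))$ satisfy the assumptions of Theorem 3.3 for all $x\in\Omega$ in the branch. We add the linear inequalities $\Delta(u)\ge0$ for $u\in\bar K\cap U$. If $T(\bar K)=\emptyset$, they characterize optimality.

*Second branching.* Otherwise we branch over $z^\circ\in T(\bar K)$ and add the linear inequalities $\rho(z^\circ)\ge\rho(z)$ for all $z\in T(\bar K)$. By Theorem 3.3, it remains to express that no point $y_k=z^\circ+ku^\circ$, with $u^\circ=u(z^\circ)$, is both in $K$ and improving.

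*Third branching.* The last condition holds if and only if some integer $k$ with $|k|\le2R+1$ satisfies one of the following:

(A) We have $y_k\in K$ and $\Delta(y_k)\ge0$. Each of $y_{k-1}$ and $y_{k+1}$ violates a constraint of $K$ or has $\Delta$-value at least $\Delta(y_k)$.

(B) The point $y_k$ violates a constraint $i$ with $a_iu^\circ\le0$, and $y_{k+1}$ violates a constraint $i'$ with $a_{i'}u^\circ\ge0$.

By convexity, (A) states that the minimum of $\Delta$ on $K\cap\ell(z^\circ)$ is attained at $y_k$ and is nonnegative. Condition (B) implies $K\cap\ell(z^\circ)=\emptyset$. Conversely, let this set be empty. The points $y_{-2R-1}$ and $y_{2R+1}$ violate bounds with $a_iu^\circ<0$ and $a_iu^\circ>0$, respectively. Hence the largest $k\le2R$ satisfying the first half of (B) also satisfies the second.

We use $k$ as an auxiliary variable and branch over all alternatives and violated constraints in (A) and (B). The differences $\Delta(y_{k\pm1})-\Delta(y_k)$ are affine in $(x,k)$. The only nonlinear condition in any branch is the quadratic inequality $\Delta(y_k)\ge0$.

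### 4.3 Branching method

We combine one branch for each player with the constraints of $\Omega$. As $N$ is fixed, this proves the following result.

**Proposition 4.1** *In the polynomial cases of Theorem 2.1 one can compute, in polynomial time, rational polytopes $P_j\subseteq\mathbb R^{n+2N}$ and polynomials $f_j$ of degree at most two such that $E$ is the projection to the first $n$ coordinates of*

$$\bigcup_j\{\xi\in P_j\cap\mathbb Z^{n+2N}\mid f_j(\xi)\ge0\}.$$

By Proposition 2.2 we can maximize each $f_j$ over the integer points of $P_j$, also after adding linear constraints on $x$. Hence we can test in polynomial time whether $E$ meets a given rational polyhedron. This decides $E\ne\emptyset$, and binary search minimizes a linear function over $E$. For $n=N$ no $f_j$ is needed, and Lenstra's algorithm suffices.

**Algorithm 1: Listing all equilibria**

1. Initialize a stack with the integer box given by the variable bounds.
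2. While the stack is nonempty, remove its top element $Y$ and test whether $E\cap Y\ne\emptyset$.
3. If the test fails, prune $Y$. If it succeeds and $Y$ is a single point, output this point. Otherwise bisect a longest side of $Y$ and push the two disjoint parts.

The depth of the search tree is polynomial, and every unpruned node contains an equilibrium. Algorithm 1 therefore has polynomial delay.

## 5 Hardness results

We reduce from (1), which also underlies the hardness of quartic integer minimization in the plane [4]. We may assume $\gamma\le\beta$. Replacing $(\alpha,\beta,\gamma)$ by $(9\alpha,9\beta,3\gamma)$ multiplies the solution set by $3$. After reducing $\alpha$ modulo $\beta$, we may thus assume

$$-\beta\le\alpha<0,\qquad3\le\gamma\le\beta/3.\tag{6}$$

### 5.1 Two convex players on boxes

**Proposition 5.1** *For $(n_1,n_2)=(2,2)$ one can construct in polynomial time a box-constrained NEP with positive definite $Q^1,Q^2$ whose equilibria correspond bijectively to the solutions of (1).*

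*Proof* Let $J=\gamma^2+1$, so that $\alpha+\beta J>\gamma^2$. Player 1 chooses $(r,j)\in[1,\gamma]\times[0,J]$, and player 2 chooses $(k,l)\in[0,\gamma]\times[0,\gamma(J+1)+1]$. With $\delta=l-r-\gamma j$, put

$$\begin{aligned}\theta_1&=\delta^2+\alpha j+\tfrac12\beta j(j+1)-Hkj,\\ \theta_2&=(k+r-(\gamma+1)\delta)^2+\delta(\alpha+\beta j)+H\delta(\delta-1).\end{aligned}$$

Here the integer $H$ exceeds twice the absolute value of the $H$-free part of either function on $\Omega$. Both functions are quadratic, and strictly convex in their owner's variables.

Player 2 can always attain $\delta=0$ and $\delta=1$, and by the choice of $H$ no other value is optimal. For $\delta=0$ her unique best choice is $k=0$, with value $r^2$. For $\delta=1$ it is $k=\gamma+1-r\ge1$, with value $\alpha+\beta j$.

Consider an equilibrium. If $\delta=1$, then $k\ge1$ forces $j=J$. But then $\alpha+\beta j>r^2$, so player 2 deviates. Hence $\delta=k=0$ and $r^2\le\alpha+\beta j$, which implies $j\ge1$. Player 1 may move to $(\gamma,j-1)$, which changes $\theta_1$ by $r^2-(\alpha+\beta j)$. Therefore $r^2=\alpha+\beta j$. So $r$ solves (1) and determines $j$, $k$ and $l$.

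Conversely, let $r^2=\alpha+\beta j$ with $1\le r\le\gamma$. Then $1\le j\le J$. The choice $k=0$, $l=r+\gamma j$ is optimal for player 2. Consider a move of player 1 to $(r',j')$. If $j'\ge j$, it does not decrease $\theta_1$, because $\alpha+\beta i\ge0$ for $i\ge1$. If $j'=j-i$ with $i\ge1$, the new value of $\delta$ is at least $r+\gamma(i-1)\ge ir$. The other terms decrease by at most $i(\alpha+\beta j)=ir^2\le(ir)^2$. Hence the point is an equilibrium. □

### 5.2 A rival with one variable

In the remaining cases a single player has to enforce both quadratic inequalities. We let one of her strategies compete with two others.

**Proposition 5.2** *One can construct in polynomial time NEPs $G^+$ and $G^-$ whose equilibria correspond bijectively to the solutions of (1). In $G^+$ we have $(n_1,n_2)=(2,1)$, and $Q^1,Q^2$ have positive diagonal entries. In $G^-$ we have $(n_1,n_2)=(3,1)$, and $Q^1,Q^2$ are positive definite.*

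*Proof* Put $\bar t=\gamma(\gamma-1)$. For an integer $t\in[0,\bar t\,]$ define integers $m,r$ and $\varphi(t)$ by

$$r=\beta m+\alpha-t\in[1,\beta],\qquad\varphi(t)=r(r-1)-t.$$

Then $1\le m\le\beta$. If $\varphi(t)=0$, then $r^2=\alpha+\beta m$ and $r\le\gamma$. Conversely, a solution $r$ of (1) yields the zero $t=r(r-1)$. So the zeros of $\varphi$ correspond bijectively to the solutions of (1).

Let $M$ be a multiple of $8$, positive in $G^+$ and negative in $G^-$. We write $o(1)$ for quantities whose absolute value is at most $\pi(\beta)/|M|$, with a polynomial $\pi$ independent of the instance. Only finitely many such bounds occur. For $|M|=8\beta^c$ with a sufficiently large absolute constant $c$, all of them are below $1/100$.

*The problem of player 1.* She controls integers $y,j$ with $|j|\le4|M|(\bar t+1)$ and $|y|\le4\beta|M|(\bar t+1)$. Player 2 controls $t$. With $\varepsilon=9/(4M)$ and $w=y-(3\beta M+1)t$, put

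$$\theta_1=w(w-1)-\varepsilon j^2+\varepsilon j\,(2Mt-M/2-1/9),$$

and consider the constraints

$$y\ge\beta j+\alpha,\tag{7}$$

$$y\ge(3\beta-2/M)(-j-1-M/2)+3\alpha-3/2.\tag{8}$$

In $G^+$ both are imposed. In $G^-$ she has a third variable $\zeta\in\{0,1\}$, and $\zeta(\zeta-1)$ is added to $\theta_1$. There we subtract large multiples of $\zeta$ and of $1-\zeta$ from the right-hand sides of (7) and (8), respectively. Thus only (7) applies for $\zeta=0$, and only (8) for $\zeta=1$.

In $G^-$ the matrix $Q^1=\operatorname{diag}(2,-2\varepsilon,2)$ is positive definite. In $G^+$ the unimodular substitution $y=y'+j$ produces the positive diagonal entries $2$ and $2-2\varepsilon$. We argue in the original variables.

*Best responses to $t\in[0,\bar t\,]$.* Put $j_1=3Mt+m$ and $j_0=-Mt-m-M/2$. Up to a term depending only on $t$, her objective function is

$$w(w-1)+\psi(j),\qquad\psi(j)=-\varepsilon(j-j_0)(j-j_1+1/9).$$

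Let $\eta=\varepsilon(j_1-j_0)=9t+9/8+o(1)$. By (6) we have $0<\eta<\beta^2-2$. Substitution shows the following for integers $k$.

- For $j=j_1+k$, constraint (7) reads $w\ge r+k\beta$, and $\psi(j)=-(k+1/9)(\eta+\varepsilon k)$.
- For $j=j_0-k$, constraint (8) reads $w\ge3r-3/2-2m/M+(k-1)(3\beta-2/M)$, and $\psi(j)=-k(\eta+\varepsilon(k-1/9))$.

Consider the following strategies, all of which lie within the bounds.

| | $j$ | $w$ | $\zeta$ in $G^-$ | value |
|---|---|---|---|---|
| $S_1$ | $j_1$ | $r$ | $0$ | $\varphi(t)-1/8+o(1)$ |
| $S_2$ | $j_0$ | $0$ or $1$ | $1$ | $0$ |
| $S_3$ | $j_0-1$ | $3r-1$ | $1$ | $9\varphi(t)+7/8+o(1)$ |

The strategy $S_1$ satisfies (7), and $S_2,S_3$ satisfy (8). In $G^+$ we have $j_0<j_1$. So the other constraint applies with $k\le-1$, where its lower bound on $w$ is nonpositive. All listed strategies are thus feasible.

No other strategy is optimal. To see this, note that $w(w-1)$ is nonnegative on $\mathbb Z$ and grows by at least $h^2$ when $w\ge1$ is increased by $h\ge0$.

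- Let (7) hold with $j=j_1+k$ and $k\ge0$. For $k=0$ the unique best choice is $S_1$. For $k\ge1$, compared with $S_1$, the term $w(w-1)$ grows by at least $k^2\beta^2$. The term $\psi$ drops by at most $k^2(\eta+2)<k^2\beta^2$.
- Let (8) hold with $j=j_0-k$ and $k\ge1$. For $k=1$ the unique best choice is $S_3$. For $k\ge2$ we have $w\ge3r-1+k\beta$, and the same two estimates hold compared with $S_3$.
- The remaining strategies in $G^+$ have $j_0\le j<j_1$. In $G^-$, where $j_1<j_0$, they have $\zeta=0$ and $j<j_1$, or $\zeta=1$ and $j\ge j_0$. In all these cases $\psi(j)\ge0$, with equality only for $j=j_0$. Except for $S_2$, these strategies have positive value.

If $\varphi(t)\ge1$, then $S_2$ is better than $S_1$. If $\varphi(t)\le-1$, then $S_3$ is better than $S_1$. If $\varphi(t)=0$, then $S_1$ is the unique best response. Hence $S_1$ is a best response if and only if $\varphi(t)=0$.

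*The problem of player 2.* She minimizes $(t-\omega)^2$ for a linear function $\omega$ of $x^1$. We choose it so that she keeps $t$ against $S_1$, and changes $t$ against $S_2$ and $S_3$.

In $G^-$ let $t\in[0,\bar t\,]$ and $\omega=j/(3M)+5\zeta/6$. At $S_1$ we have $\omega=t+o(1)$, so her best response is $t$. At $S_2$ and $S_3$ we have $\omega=(2-t)/3+o(1)$. Her unique best response is then $1$ if $t=0$, and $0$ if $t\ge1$. This proves the assertion for $G^-$.

In $G^+$ let $t\in[-1,\bar t\,]$. With $Y=y/(\beta M)$ and $Z=j/M$, put $\omega=4Z/3-Y$. Let first $t\ge0$. At $S_1$ we again have $\omega=t+o(1)$. At $S_2$ and $S_3$ we have $\omega=-13t/3-2/3+o(1)$, so her unique best response is $-1$.

It remains to exclude equilibria of $G^+$ with $t=-1$. In this case $\theta_1/(\beta M)^2=(Y+3)^2+o(1)$ within the bounds, and (7) and (8) read

$$Y\ge Z+o(1),\qquad Y\ge-3Z-3/2+o(1).$$

The point $Y=Z=-3/8$ has integer coordinates $y,j$, and it satisfies (7) and (8) because $\alpha<0$. Every best response therefore has $Y\le-3/8+o(1)$. The two constraints then force $Y=-3/8+o(1)$ and $Z=-3/8+o(1)$. Thus $\omega=-1/8+o(1)$, and player 2 deviates to $t=0$. □

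### 5.3 Proof of Theorem 2.1

The polynomial cases were treated in Sect. 4. In every fixed dimension the problem lies in NP, since an equilibrium has polynomial encoding length and is verified by $N$ applications of Proposition 2.2.

Hardness is preserved when variables or players are added. One fixes each new variable to $0$ by its bounds and adds its square to its owner's objective function. If $n=N+1$, one player has two variables, and we use $G^+$. If $n\ge N+2$, then $\sum_\nu(n_\nu-1)\ge2$. Either two players have at least two variables, and we use Proposition 5.1, or one player has at least three, and we use $G^-$. □

## 6 Conclusion

In fixed dimension, the complexity of bounded discrete quadratic games with at least two players is governed by $n-N$. The last tractable value is $1$ for player convex games and $0$ in general, with or without linear coupling constraints. Up to this threshold, branching and pruning lists all equilibria with polynomial delay.

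Beyond the threshold, unless P = NP, no method lists them in time polynomial in the input size and $|E|$, since such a method would recognize $E=\emptyset$ in polynomial time. The hardness relies on binary encoding. This is unavoidable, because $\Omega$ has polynomial size for unary bounds. Our algorithms have not been implemented, and their practical value remains to be tested.

## A Proof of Lemma 3.1

Let $a$ run through $a_1,\dots,a_m$. Let $\kappa$ run through $1,2,4,\dots$ up to the first value with $D\kappa\ge\Lambda$. The rational positive definite form

$$F(y)=\|y\|^2+(\kappa^2-1)(ay)^2/\|a\|_*^2$$

has determinant $D^2\kappa^2$. Gauss reduction computes in polynomial time a basis $v_1,v_2$ of $\mathbb Z^2$ with $F(v_1)\le F(v_2)$ whose $F$-inner product has absolute value at most $F(v_1)/2$. For $z=iv_1+jv_2$ it follows that

$$F(z)\ge\tfrac34\max\{i^2F(v_1),\,j^2F(v_2)\}\ge\tfrac34D\kappa\max\{|ij|,\,j^2\},\tag{9}$$

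where we used $F(v_1)F(v_2)\ge D^2\kappa^2$. Let $U$ consist of all primitive vectors $iv_1+jv_2$ with $|i|,|j|\le12$, over all $a$ and $\kappa$.

Let $z$ satisfy (b) for the row $a$, and take the smallest $\kappa$ with $D\kappa\ge\|z\|^2$. If $\kappa=1$, then $F(z)\le D\kappa$. Otherwise $D\kappa<2\|z\|^2$, and

$$F(z)\le D\kappa+4D^2\kappa^2/\|z\|^2\le9D\kappa.$$

By (9) we have $|ij|\le12$ and $j^2\le12$. If $j=0$, primitivity gives $|i|=1$. Hence $z\in U$.

Let $z$ satisfy (a), and write $u=u(z)=\lambda z+h$ as in (3). Every integer vector has the form $y=\mu z+kh$ with $k\in\mathbb Z$ and $\mu\in k\lambda+\mathbb Z$. We have $\mu(1-\mu)\le k^2\lambda(1-\lambda)$. This is immediate for $|k|\le1$, and for $|k|\ge2$ it follows from $\mu(1-\mu)\le\operatorname{dist}(\mu,\mathbb Z)\le|k|\lambda$. Therefore

$$\langle y,z-y\rangle=\mu(1-\mu)\|z\|^2-k^2\|h\|^2\le k^2\langle u,z-u\rangle\le0.$$

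This means $\|z-2y\|\ge\|z\|$, so $z$ is a shortest vector of $z+2\mathbb Z^2$. Take the basis for $\kappa=1$. Then $\|z\|\le2\|v_2\|$, and (9) gives $|j|\le2$. The choices $y=\pm v_1$ give $|\langle z,v_1\rangle|\le\|v_1\|^2$, so $|i|\le1+|j|/2\le2$. Hence $z\in U$. □

## References

1. Ari, C., Hildebrand, R.: Bounded integer quadratic programming via symmetric displacement covers. Preprint 2609.17889, arXiv (2026)
2. Caputo, P., Martinelli, F., Sinclair, A., Stauffer, A.: Random lattice triangulations: structure and algorithms. *Annals of Applied Probability* **25** (2015)
3. Carvalho, M., Lodi, A., Pedroso, J.P.: Computing equilibria for integer programming games. *European Journal of Operational Research* **303**, 1057–1070 (2022)
4. De Loera, J.A., Hemmecke, R., Köppe, M., Weismantel, R.: Integer polynomial optimization in fixed dimension. *Mathematics of Operations Research* **31**, 147–153 (2006)
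5. Dragotto, G., Scatamacchia, R.: The ZERO Regrets algorithm: optimizing over pure Nash equilibria via integer programming. *INFORMS Journal on Computing* **35** (2023)
6. Garey, M.R., Johnson, D.S.: *Computers and Intractability*. Freeman (1979)
7. Hao, B., Lee, H., Hildebrand, R., Michini, C.: Computing equilibria in integer programming games with shared constraints. Preprint 2610.04279, arXiv (2026)
8. Koirala, P., Krusniak, M., Laine, F.: Locally optimal solutions for integer programming games. Preprint 2503.20918, arXiv (2025)
9. Köppe, M., Ryan, C.T., Queyranne, M.: Rational generating functions and integer programming games. *Operations Research* **59**, 1445–1460 (2011)
10. Lenstra, H.W.: Integer programming with a fixed number of variables. *Mathematics of Operations Research* **8**, 538–548 (1983)
11. Manders, K.L., Adleman, L.: NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences* **16**, 168–184 (1978)
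12. Nguyen, D., Pak, I.: Short Presburger arithmetic is hard. Preprint 1708.08179, arXiv (2017)
13. Roussillon, T., Lachaud, J.-O.: Delaunay properties of digital straight segments. In: *Discrete Geometry for Computer Imagery*. Springer (2011)
14. Sagratella, S.: Computing all solutions of Nash equilibrium problems with discrete strategy sets. *SIAM Journal on Optimization* **26**, 2190–2218 (2016)
15. Scarf, H.E.: Production sets with indivisibilities, part II: the case of two activities. *Econometrica* **49**, 395–423 (1981)
16. Schwarze, S., Stein, O.: A branch-and-prune algorithm for discrete Nash equilibrium problems. *Computational Optimization and Applications* **86** (2023)
17. Wei, L.: Integer quadratic programming in fixed dimension is polynomial-time solvable. Preprint (2026)
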